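\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Sharp Rates and Arbitrarily Slow Convergence for Gaussian Processes with Pseudo-Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a Gaussian process (GP) is known on a compact set, such as the boundary of a domain, it is common to condition on finitely many pseudo-observations in that set. This approximation is known to converge. We ask how many optimally placed points it needs. For the Mat\'ern kernel of smoothness $\nu$ in dimension $d\ge2$, put $\sigma=\nu+(d-1)/2$. If $\sigma>1$, we show that the excess variance left by the best $N$ points can tend to zero arbitrarily slowly on a boundary of class $C^\sigma$. On boundaries of class $C^\beta$ with $\beta>\sigma$ it decays polynomially, with sharp exponent $2\min\{\nu,\beta-\sigma\}/(d-1)$. For the squared exponential kernel, convergence can be arbitrarily slow even on a strictly convex analytic boundary. In the remaining cases, $d=2$ and $\nu\le1/2$, one rate holds for all compact sets. It is polynomial for $\nu<1/2$ and of exact order $1/\log N$ for the exponential kernel.
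\end{abstract}

\section{Introduction}

Gaussian process (GP) surrogates are often built for functions that are already known on part of the input domain, for instance through a boundary condition. Brown, Kiessler and Nicholson \cite{bkn} construct the GP conditioned on an arbitrary compact set $T_0$, which they call the projected kernel Gaussian process (pkGP). They prove that it is the limit of \emph{pseudo-kriging}, in which one conditions on finitely many points of $T_0$, and they mention rates under additional regularity as future work.

Since their limit theorem needs no geometry, it is natural to ask whether a quantitative version does. Given a kernel and a tolerance, is there a number of well placed pseudo-observations that suffices for every $T_0$? If not, how regular must $T_0$ be? For prediction at points of $T_0$, any fine net suffices. The purpose of pkGP, however, is to predict away from $T_0$, and there the answer is quite different.

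The following heuristic explains why. Values on a flat boundary say nothing about the normal derivative. Now give the boundary ripples of wavelength $h$ and height $ch^\sigma$, where $\sigma=\nu+(d-1)/2$. A Mat\'ern field fluctuates by $h^\nu$ at this scale, so each ripple measures the normal derivative with precision $c^2h^{2\sigma-2\nu}=c^2h^{d-1}$. The $h^{-(d-1)}$ ripples together give precision $c^2$, however small $h$ is. The pkGP uses all of them, while $N$ pseudo-observations can visit only $N$.

\paragraph{Related Work} Convergence without rates is proved in \cite{bkn,os,steinwart}. Classical error bounds \cite{alt,wendland} and their versions for smooth submanifolds \cite{fw} concern prediction within the set being sampled. Winkle, Steinwart and Haasdonk \cite{wsh} transfer such bounds to the whole conditional covariance, assuming that the conditional mean is a bounded operator of the observed function. We do not make this assumption, and it fails in the supremum norm on some of our boundaries.

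The closest negative result that we know is due to Fefferman, Israel and Luli \cite{fil}. They show that uniformly bounded linear extension operators from finite sets into $L^{2,p}(\R^2)$, $p>2$, cannot use a bounded number of data values at each point. In their example, as in ours, many points on a curve constrain a gradient that few points leave free. The idea that ripples impose a condition on the normal derivative comes from work on Babu\v{s}ka's plate paradox \cite{al,fl}, which studies sequences of domains. The Sobolev exponent $3/2$, corresponding to $\sigma=1$, is also the known threshold for truncating Sobolev functions \cite{bm}. These works do not treat the approximation of a fixed set by its best $N$-point subsets.

\paragraph{Contributions} First, for $\sigma>1$ we find the exact smoothness of the boundary at which rates disappear. Optimal pseudo-kriging can be arbitrarily slow on a $C^\sigma$ boundary (Theorem \ref{thm:slow}), and for every smoother H\"older class we find the sharp exponent (Theorem \ref{thm:rate}). For the planar kernel with $\nu=3/2$ used in the experiments of \cite{bkn}, there is no rate on strictly convex $C^2$ curves, while the exponent is $2$ on $C^3$ curves. Second, we show that analyticity of the boundary guarantees no rate for the squared exponential kernel. Third, we determine which of these kernels admit a rate valid for all compact sets (Theorem \ref{thm:all}). For the exponential kernel in the plane, $\exp(\Theta(1/\varepsilon))$ points are sufficient for tolerance $\varepsilon$, and in the worst case necessary. The proof combines a gradient estimate of Mayboroda and Maz'ya \cite{mm1,mm2} with Jones's traveling salesman theorem \cite{jones}.

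Section \ref{sec:prelim} sets up the problem. Section \ref{sec:boundary} treats boundaries and Section \ref{sec:compact} treats arbitrary compact sets. Section \ref{sec:final} lists open questions, and the longer proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and Notation}

Throughout, $d\ge2$, $m=d-1$ and $T=[-2,2]^d$. The kernel $k$ has unit variance. It is either the squared exponential kernel $e^{-|x-y|^2/2}$ or the Mat\'ern kernel with spectral density proportional to $(1+|\xi|^2)^{-s}$, where
\[
s=\nu+d/2,\qquad \sigma=s-1/2=\nu+m/2 .
\]
Thus $\sigma>1$ unless $d=2$ and $\nu\le1/2$. The kernel is Mat\'ern unless stated otherwise. Let $\cH$ be its reproducing kernel Hilbert space on $\R^d$, with norm $\|\cdot\|$ and sections $k_x=k(\cdot,x)$. In the Mat\'ern case $\cH=H^s(\R^d)$. We write $\|\cdot\|_2$ for the $L^2$ norm and $\lesssim$ for inequality up to a constant factor.

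For compact $S$ let $\cH_S=\{f\in\cH:f|_S=0\}$. Given a prediction point $x$, let $u_S$ be the orthogonal projection of $k_x$ onto $\cH_S$. Then $|u_S|\le\|u_S\|\le1$, and $\langle u_S,f\rangle=f(x)$ for $f\in\cH_S$. The variance at $x$ of the GP conditioned on $S$ is
\begin{equation}\label{eq:var}
v_S(x)=\|u_S\|^2=\max_{f\in\cH_S}\big(2f(x)-\|f\|^2\big).
\end{equation}

\begin{definition}
For compact $T_0\subset T$ and finite $A\subset T_0$, the excess variance is $e(A,x)=v_A(x)-v_{T_0}(x)$. With infima over sets $A\subset T_0$ of at most $N$ points, put
\[
e_N(T_0,x)=\inf_Ae(A,x),\qquad E_N(T_0)=\inf_A\sup_{x\in T}e(A,x),\qquad \cE_N=\sup_{T_0\subset T}E_N(T_0).
\]
\end{definition}

Since $\cH_{T_0}\subset\cH_A$,
\begin{equation}\label{eq:excess}
e(A,x)^{1/2}=\|u_A-u_{T_0}\|=\dist(u_A,\cH_{T_0})=\sup_{f\in\cH_A,\ \|f\|\le1}\langle k_x-u_{T_0},f\rangle .
\end{equation}
In particular, $e(A,x)$ is also the mean squared difference between the pseudo-kriging and pkGP predictors. Testing \eqref{eq:var} with multiples of a bump function gives the familiar bound
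\begin{equation}\label{eq:bump}
v_A(x)\gtrsim\min\{1,\dist(x,A)\}^{2\nu}.
\end{equation}

A \emph{closed $C^\beta$ hypersurface} is the image of a smooth compact $m$-manifold without boundary under a $C^\beta$ embedding into $T$. For non-integer $\beta$, $C^\beta$ is the usual H\"older class.

\subsection{Band-Limited Functions}

Let $w\in L^2(\R^d)$ have Fourier support in $\{|\xi|\le2\lambda\}$, $\lambda\ge1$. For an integer $M$ and a large fixed $C_1$, set
\[
w^*(z)=\max_{0\le i\le M}\ \sup_{|z'-z|\le C_1/\lambda}\lambda^{-i}|\nabla^iw(z')| .
\]
As $w$ equals its convolution with a Schwartz function at scale $1/\lambda$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:max}
w^*(z)^2\lesssim\lambda^d\int(1+\lambda|z-z'|)^{-d-1}w(z')^2\,dz' .
\end{equation}
Each $f\in\cH$ is an orthogonal sum of pieces $f_\lambda$, $\lambda=1,2,4,\dots$, with Fourier support in $\{\lambda/2<|\xi|\le\lambda\}$, or in the unit ball for $\lambda=1$. They satisfy $\|f_\lambda\|_2\asymp\lambda^{-s}\|f_\lambda\|$. Write $\Delta_h^M$ for the $M$th difference with step $h$.

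\begin{lemma}\label{lem:trace}
Let $1<\beta<M$, and let $\Phi$ be a bi-Lipschitz $C^\beta$ map from a neighborhood of a closed cube $D\subset\R^m$ into $\R^d$.
\begin{enumerate}
\item[(a)] For $w$ as above and $0\le b<\beta$,
\[
\|w^*\circ\Phi\|_{L^2(D)}\lesssim\lambda^{1/2}\|w\|_2,\qquad \|w\circ\Phi\|_{H^b(D)}\lesssim\lambda^{b+1/2}\|w\|_2 .
\]
\item[(b)] If $\beta=\sigma$, then $f\mapsto(\nabla f)\circ\Phi$ extends to a bounded map $\cH\to L^2(D)$, and $\|\Delta_h^M(f\circ\Phi)\|_{L^2(D)}\lesssim|h|^\sigma\|f\|$ for small $h$.
\end{enumerate}
The constants depend on $\Phi$ only through its $C^\beta$ norm and bi-Lipschitz constant.
\end{lemma}

\begin{proof}
Integrating \eqref{eq:max} over $z=\Phi(y)$ gives the first bound. Suppose $\lambda|h|\le1$, and let $P$ be the Taylor polynomial of $\Phi$ at $y$ of degree $\lceil\beta\rceil-1$. Replacing $\Phi$ by $P$ changes $\Delta_h^M(w\circ\Phi)(y)$ by $O(\lambda|h|^\beta w^*(\Phi(y)))$, and the chain rule gives $|\Delta_h^M(w\circ P)(y)|\lesssim(\lambda|h|)^Mw^*(\Phi(y))$. Using the triangle inequality when $\lambda|h|>1$, we get
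\[
\|\Delta_h^M(w\circ\Phi)\|_{L^2(D)}\lesssim\lambda^{1/2}\|w\|_2\min\{1,\ \lambda|h|^\beta+(\lambda|h|)^M\},
\]
and likewise on a slightly larger cube. The characterization of $H^b$ by differences now gives (a). For (b), apply these bounds to $w=f_\lambda$, for which $\lambda^{1/2}\|w\|_2\lesssim\lambda^{-\sigma}\|f\|$, and sum over $\lambda$ using $1<\sigma<M$.
\end{proof}

\section{Results for Boundaries}\label{sec:boundary}

\subsection{Construction}

Assume $\sigma>1$. We put ripples of many wavelengths on a cap of the unit sphere. Take $\zeta\in C_c^\infty(\{y\in\R^m:|y|<1/2\})$ with $0\le\zeta\le1$ and $\zeta=1$ near a closed cube $D$. Let $1=\lambda_0<\lambda_1<\cdots$ be powers of two, and let $c_j>0$ satisfy $\sum_{j\ge1}c_j\le\delta_0\le1/10$. Define
\[
\gamma_0(y)=\sqrt{1-|y|^2},\qquad \gamma_j(y)=\gamma_{j-1}(y)+c_j\lambda_j^{-\sigma}\zeta(y)\cos(\lambda_jy_1),\qquad \gamma=\lim_j\gamma_j .
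\]
Let $T_0$ be the unit sphere with its upper half replaced by the graph of $\gamma$, and let $\Omega$ be the domain it encloses. Then $T_0$ is of class $C^\beta$ whenever $\sum c_j\lambda_j^{\beta-\sigma}<\infty$. In particular it is within $O(\delta_0)$ of the sphere in $C^\sigma$.

The next result says that the $j$th ripple is missed until $N$ is nearly as large as $\lambda_j^m$.

\begin{proposition}\label{prop:ripple}
Suppose there are $\kappa\in(0,1)$ and $B>0$ such that $\lambda_{j-1}\le\lambda_j^\kappa$ and $c_j\ge\lambda_j^{-B}$ for large $j$. Then for almost every $x\in\Omega$ there is $c(x)>0$ such that, for all large $j$,
\[
e_N(T_0,x)\ge c(x)\,c_j^2\qquad\text{whenever } N\le\lambda_j^{\kappa m}.
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:ripple}.
\end{proof}

\subsection{Arbitrarily Slow Convergence}

The size $c_j$ of the effect and the frequency $\lambda_j$ that hides it can be chosen separately. This rules out every rate, even for designs tailored to a single prediction point.

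\begin{theorem}\label{thm:slow}
Let $\varepsilon_N>0$ be any sequence tending to zero.
\begin{enumerate}
\item[(a)] For a Mat\'ern kernel with $\sigma>1$, there is a domain $\Omega$ with $C^\sigma$ boundary, as close as we wish to the unit sphere in $C^\sigma$, such that $e_N(\partial\Omega,x)/\varepsilon_N\to\infty$ for almost every $x\in\Omega$. If $\sigma\ge2$, then $\Omega$ may be taken strictly convex.
\item[(b)] For the squared exponential kernel, there is a strictly convex domain $\Omega\subset T$ with real-analytic boundary such that $e_N(\partial\Omega,x)/\varepsilon_N\to\infty$ for every $x\in\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), take $c_j=\delta_02^{-j}$ and $\kappa=1/2$. Choose $\lambda_j$ growing so fast that Proposition \ref{prop:ripple} applies and $\varepsilon_N\le c_{j+1}^2/j$ for all $N>\lambda_j^{m/2}$. If $j$ is large and $\lambda_j^{m/2}<N\le\lambda_{j+1}^{m/2}$, then $e_N(T_0,x)\ge c(x)c_{j+1}^2\ge c(x)j\varepsilon_N$. A hypersurface close to the sphere in $C^2$ is strictly convex. Part (b) is proved in Appendix \ref{app:se}.
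\end{proof}

\paragraph{Remarks} The difficulty lies in the use of point values. Let $Z$ be a regular grid of $N$ points in $T$, and let $P$ project onto $\cH_{T_0}^\perp$. The pkGP predictions at $Z$ are $N$ linear functionals of the data on $T_0$. Conditioning on them leaves excess variance $\dist(Pk_x,\mathrm{span}_{z\in Z}Pk_z)^2\le v_Z(x)$, which tends to zero at the usual interpolation rate, whatever $T_0$ is.

If the conditional mean were a bounded operator from $C(T_0)$ to $C(T)$, then \cite[Theorem 3.7]{wsh} would give $e(A,x)\lesssim\sup_{T_0}v_A$, and hence a polynomial rate. It is therefore unbounded on the boundaries obtained with $\varepsilon_N=1/\log(N+1)$.

\subsection{Rates on Smoother Boundaries}

Let $T_0=\Phi(\Sigma)$ be a closed $C^\beta$ hypersurface. Fix a smooth Riemannian metric on $\Sigma$, and let $K$ be the integral operator on $L^2(\Sigma)$ with kernel $k(\Phi(y),\Phi(y'))$. Then $K=RR^*$, where $Rf=f\circ\Phi$ for $f\in\cH$. The kriging weights solve $K\mu=Rk_x$, and a rate will follow from their regularity.

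\begin{lemma}\label{lem:iso}
Let $\beta>\sigma>1$. Then $R:\cH\to H^\sigma(\Sigma)$ is bounded, and $K:H^{-\sigma+r}(\Sigma)\to H^{\sigma+r}(\Sigma)$ is an isomorphism for $0\le r<\min\{\sigma,\beta-\sigma\}$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:iso}.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $\beta>\sigma>1$ and $\varepsilon>0$, and put $\alpha=2\min\{\nu,\beta-\sigma\}/m$. Every closed $C^\beta$ hypersurface satisfies $E_N(T_0)=O(N^{-\alpha+\varepsilon})$, and any designs with fill distance $O(N^{-1/m})$ in $T_0$ achieve this. Conversely, there is a closed $C^\beta$ hypersurface with $E_N(T_0)\ge N^{-\alpha-\varepsilon}$ for all large $N$.
\end{theorem}

\begin{proof}
Let $0<r<\min\{\nu,\beta-\sigma\}$. The dyadic pieces of $k_x$ have $L^2$ norm $O(\lambda^{d/2-2s})$, so by Lemma \ref{lem:trace}(a) their images under $R$ have $H^{\sigma+r}$ norm $O(\lambda^{r-\nu})$. Hence $\mu=K^{-1}Rk_x$ is bounded in $H^{-\sigma+r}$, uniformly in $x$. Since $k_x-R^*\mu\in\ker R=\cH_{T_0}$ and $R^*\mu\perp\ker R$, we have $k_x-u_{T_0}=R^*\mu$.

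Suppose $A$ has small fill distance $h$ in $T_0$, and $f\in\cH_A$. As $\sigma>m/2$, the inequality for Sobolev functions with scattered zeros \cite{alt}, applied in coordinate balls, gives $\|Rf\|_{L^2}\lesssim h^\sigma\|Rf\|_{H^\sigma}$. By interpolation,
\[
|\langle k_x-u_{T_0},f\rangle|\le\|\mu\|_{H^{-\sigma+r}}\|Rf\|_{H^{\sigma-r}}\lesssim h^r\|f\| .
\]
By \eqref{eq:excess}, $e(A,x)\lesssim h^{2r}$, which proves the upper bound.

For any $N$ points, some $x\in T_0$ is at distance $\gtrsim N^{-1/m}$ from all of them, and $v_{T_0}(x)=0$. So \eqref{eq:bump} gives the lower bound if $\nu\le\beta-\sigma$. Otherwise apply Proposition \ref{prop:ripple} with
\[
\lambda_j=2^{n_j},\qquad n_1=1,\qquad n_j=\lceil n_{j-1}/\kappa\rceil,\qquad c_j=\delta_02^{-j}\lambda_j^{\sigma-\beta}.
\]
The hypersurface is of class $C^\beta$, and $2^j=\lambda_j^{o(1)}$. If $\lambda_{j-1}^{\kappa m}<N\le\lambda_j^{\kappa m}$, then $\lambda_j\le2N^{1/(\kappa^2m)}$. Thus $E_N(T_0)\ge N^{-2(\beta-\sigma)/(\kappa^2m)-o(1)}$, and it remains to take $\kappa$ near $1$.
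\end{proof}

\subsection{Practical Considerations: Spectral Approximation}

In \cite{bkn}, pkGP is computed by the Rayleigh--Ritz method with an optional nugget $\delta\ge0$. Our lower bounds also apply to this procedure. Let $K$ be the integral operator of $k$ on $L^2(\pi)$, for any probability measure $\pi$ on $T_0$. Let $\phi_1,\dots,\phi_n$ be orthonormal, with $(\langle K\phi_i,\phi_j\rangle_\pi)$ diagonal with entries $\rho_i$, and suppose $\tau=\min_i(\rho_i+\delta)>0$. With $p_i=\langle k_x,\phi_i\rangle_\pi$, the computed variance is $\tilde v=1-\sum p_i^2/(\rho_i+\delta)$.

\begin{proposition}
For either kernel and every $N$, $\ \tilde v-v_{T_0}(x)\ge e_N(T_0,x)-1/(\tau N)$.
\end{proposition}
\begin{proof}
We use Maurey's sampling argument. For $\varphi=\sum p_i\phi_i/(\rho_i+\delta)$, expanding the square gives $\|k_x-\int\varphi(y)k_y\,d\pi(y)\|^2+\delta\|\varphi\|_\pi^2=\tilde v$. Hence $\tilde v\ge0$, and so $\|\varphi\|_\pi^2\le1/\tau$. If $Y_1,\dots,Y_N$ are independent draws from $\pi$, the expectation of $\|k_x-N^{-1}\sum\varphi(Y_i)k_{Y_i}\|^2$ is at most $\tilde v+1/(\tau N)$. Some realization $A$ therefore has $v_A(x)\le\tilde v+1/(\tau N)$.
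\end{proof}

Taking $N=\lceil\tau^{-2}\rceil$, we see from Theorem \ref{thm:slow} that the error can vanish arbitrarily slowly as $\tau\to0$.

\section{Results for Arbitrary Compact Sets}\label{sec:compact}

\subsection{Estimates at Each Scale}

It remains to consider $d=2$ and $\nu\le1/2$. Restricting a Mat\'ern kernel to a plane preserves $\nu$. We may therefore place $T$ in $\R^2\times\{0\}$ and work in $\cH=H^{\nu+3/2}(\R^3)$ without changing any conditional variance. Implied constants in this setting depend only on $\nu$.

Fix $x\in T$ and a nonempty finite $A\subset T$, and write $u=u_A$. Let $U_i$ be the piece of $u$ at frequency $2^i$, and for $i,j\ge0$ set
\[
a_i=\|U_i\|,\qquad t_j^2=\sum_{i>j}a_i^2,\qquad \tilde a_j=\sum_i2^{-\nu|i-j|}a_i .
\]
Then $\sum a_i^2\le1$ and $\tilde a_j^2\lesssim\sum_i2^{-\nu|i-j|}a_i^2$. Let $\cD_j$ consist of the closed planar dyadic squares $Q$ of side $2^{-j}$ whose concentric triple $3Q$ meets $A$. Let $B_Q\subset\R^3$ be the concentric ball of radius $20\cdot2^{-j}$. We measure the size of $u$ near $A$ by
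\[
b_j=[u]_j,\qquad\text{where}\quad [f]_j^2=4^{\nu j}\sum_{Q\in\cD_j}\sup_{B_Q}|f|^2 .
\]

\begin{lemma}\label{lem:cut}
For all $j$, $\ t_j^2\lesssim2^{-\nu j}+\tilde a_j(\tilde a_j+b_j)$. If $L\ge1$ and $A\subset T_0$ meets every dyadic square of side $4^{-L}$ that $T_0$ meets, then
\[
e(A,x)\lesssim t_L^2+L^{-2}\sum_{j=L+1}^{2L}(\tilde a_j+b_j)^2 .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:cut}.
\end{proof}

\begin{lemma}\label{lem:size}
(a) If $\nu<1/2$, then $\tilde a_j^2+b_j^2\lesssim2^{-cj}+\sum_i2^{-c|i-j|}a_i^2$ for some $c=c(\nu)>0$.
(b) If $\nu=1/2$, then $b_j\lesssim1$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:size}.
\end{proof}

\subsection{Uniform Rates}

\begin{theorem}\label{thm:all}
Let $d\ge2$ and $N\ge2$.
\begin{enumerate}
\item[(a)] If $d=2$ and $\nu<1/2$, then $N^{-\nu}\lesssim\cE_N\lesssim N^{-\theta}$ for some $\theta=\theta(\nu)>0$.
\item[(b)] If $d=2$ and $\nu=1/2$, so that $k(x,y)=e^{-|x-y|}$, then $\cE_N\asymp1/\log N$.
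\item[(c)] For all other Mat\'ern kernels and for the squared exponential kernel, $\inf_N\cE_N>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
If (c) failed, the decreasing sequence $\cE_N$ would tend to zero, contradicting Theorem \ref{thm:slow} with $\varepsilon_N=\cE_N+1/N$. For the upper bounds in (a) and (b), form $A$ by choosing one point of $T_0$ in each dyadic square of side $4^{-L}$ that meets $T_0$. Then $|A|\lesssim16^L$.

(a) Let $0<\eta\le\min\{c/2,\nu\}$ and $Z=\sum2^{\eta i}a_i^2$. The sum is finite, because $u$ is a finite combination of kernel sections, whose pieces have norm $O(2^{-\nu i})$. The lemmas give $t_j^2\lesssim2^{-cj}+\sum_i2^{-c|i-j|}a_i^2$. Multiplying by $2^{\eta j}$ and summing yields
\[
(Z-1)/(2^\eta-1)\le C(1+Z),
\]
with $C$ independent of $\eta$. For a small fixed $\eta$ we conclude that $Z\lesssim1$. The lemmas now give $e(A,x)\lesssim2^{-\eta L}$, so $\theta=\eta/4$ works. The lower bound is \eqref{eq:bump} with $T_0=T$.

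(b) The lemmas give $t_j^4\lesssim2^{-j}+\tilde a_j^2$. Summing over $2n<j\le3n$ gives $nt_{3n}^4\lesssim2^{-n/2}+t_n^2$. Thus $y_n=nt_n^2$ satisfies $y_{3n}^2\le C(1+y_n)$ and $y_1\le1$, so it is uniformly bounded along powers of three. Since $t_n$ decreases, $t_L^2\lesssim1/L$. The lemmas then give $e(A,x)\lesssim1/L$, which is the upper bound.

For the lower bound, let $S_r$ be the circle of radius $r$ about $x=0$, and take $T_0=S_1\cup S_{1+h}$ with $h=N^{-2}$. Let $F_r$ be the average of $k_y$ over $y\in S_r$, and let $\varphi(r)$ be the value of $F_1$ on $S_r$. Then $u_{S_1}=k_0-e^{-1}F_1/\varphi(1)$. On $S_{1+h}$ this function has the constant value
\[
q=e^{-1}\big(e^{-h}-\varphi(1+h)/\varphi(1)\big).
\]
Differentiation under the integral shows $|\varphi'(1)|<\varphi(1)$, so $|q|\asymp h$ for small $h$. The Bessel function $J_0(\rho)$ and its derivative are $O(\rho^{-1/2})$. Using the planar spectral density, we obtain
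\[
\|F_{1+h}-F_1\|^2\asymp\int_0^\infty\frac{|J_0((1+h)\rho)-J_0(\rho)|^2}{(1+\rho^2)^{3/2}}\,\rho\,d\rho\lesssim\int_0^\infty\frac{\min\{1,h\rho\}^2}{(1+\rho)^3}\,d\rho\lesssim h^2\log\frac1h .
\]
Since $q=\langle u_{S_1}-u_{T_0},F_{1+h}-F_1\rangle$, it follows that $v_{S_1}(0)-v_{T_0}(0)\gtrsim1/\log N$.

Now let $A\subset T_0$ have at most $N$ points. Choose a smooth cutoff $\chi$ on $\R^3$ that equals $1$ on $A\cap S_{1+h}$, is supported within $h/2$ of that set, and has $|\nabla^i\chi|\lesssim h^{-i}$ for $i\le2$. Then $\|\chi\|^2\lesssim N/h$. The function $u_{S_1}-q\chi$ vanishes on $A$, and $\chi\in\cH_{S_1}$. By \eqref{eq:var},
\[
v_A(0)\ge v_{S_1}(0)-q^2\|\chi\|^2\ge v_{S_1}(0)-C/N .
\]
Hence $e_N(T_0,0)\gtrsim1/\log N$ for large $N$. Monotonicity of $\cE_N$ covers the other values of $N$.
\end{proof}

\section{Conclusions and Future Directions}\label{sec:final}

Pseudo-kriging converges to pkGP on every compact set, but its speed depends on the smoothness of the set relative to the kernel. For Mat\'ern kernels with $\sigma>1$, a rate on $C^\beta$ boundaries exists exactly when $\beta>\sigma$. A smoother prior thus requires a smoother boundary, and for the squared exponential kernel even analyticity is not enough. We have not determined the best exponent in Theorem \ref{thm:all}(a), or whether $\varepsilon$ can be removed from Theorem \ref{thm:rate}. Our slow boundaries are specially constructed, and it would be useful to know the rates for the squared exponential kernel on algebraic boundaries of a given degree.

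\appendix
\section{Additional Proofs}

\subsection{Proposition \ref{prop:ripple}}\label{app:ripple}

\begin{proof}
Put $\Phi(y)=(y,\gamma(y))$, and write $\mathbf e_i$ for the coordinate vectors. Because $\sigma>1$, we have $|\nabla^i\gamma_{j-1}|\lesssim\lambda_{j-1}^{i-1}$ on $\{|y|\le1/2\}$ for each $i\ge1$.

\emph{Step 1: for almost every $x\in\Omega$, $g=(\partial_du_{T_0})\circ\Phi$ is nonzero in $L^2(D)$.} Take $\psi\in C_c^\infty(\R)$ equal to $1$ on $[-1,1]$, and $\vartheta\in C_c^\infty(\{(y,t):|y|<1/2,\ t>0\})$ equal to $1$ near $\Phi(D)$. Set
\[
F(y,t)=\vartheta(y,t)\Big[t-\gamma_0(y)-\sum_{j\ge1}(\gamma_j-\gamma_{j-1})(y)\,\psi\big(\lambda_j(t-\gamma_{j-1}(y))\big)\Big].
\]
The $j$th term has $i$th derivatives of size $O(c_j\lambda_j^{i-\sigma})$ and support of volume $O(\lambda_j^{-1})$. Its $H^i$ norm is thus $O(c_j\lambda_j^{i-s})$, and by interpolation its $H^s$ norm is $O(c_j)$. So the series converges in $\cH$. On the graph of $\gamma$, every argument of $\psi$ has modulus at most $\delta_0$. Hence $F\in\cH_{T_0}$ and $\partial_dF=1$ on $\Phi(D)$.

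The functional $\ell(f)=\int_D\partial_df(\Phi(y))\,dy$ is bounded by Lemma \ref{lem:trace}(b), and $\ell(F)\ne0$. Let $p\ne0$ represent $\ell$ in $\cH_{T_0}$. Then $\ell(u_{T_0})=p(x)$. As $p$ is orthogonal to $C_c^\infty(\R^d\setminus T_0)$, the distribution $(1-\Delta)^sp$ is supported in $T_0$. The Mat\'ern function is analytic away from the origin, so $p$ is analytic in $\Omega$. If $p$ vanished on $\Omega$, then $p(\cdot-\tau\mathbf e_d)$ would vanish near $\Phi(D)$ for small $\tau>0$. Letting $\tau\to0$ would give $\|p\|^2=\ell(p)=0$. Thus $p\ne0$ almost everywhere in $\Omega$. Fix $x$ with $p(x)\ne0$.

\emph{Step 2: $u_A$ is nearly band-limited along most of the cap.} Choose $\kappa<\kappa'<\kappa''<1$ and put
\[
\lambda=\lambda_j,\qquad h=\pi/\lambda,\qquad \alpha=c_j\lambda^{-\sigma},\qquad \rho=\lambda^{-\kappa'},\qquad \Lambda=\lambda^{\kappa''}.
\]
Let $A\subset T_0$ have at most $\lambda^{\kappa m}$ points, and let $\eta=\|u_A-u_{T_0}\|$. All limits below are as $j\to\infty$, uniformly in $A$.

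Take a smooth radial $\phi$ with $0\le\phi\le1$, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. Let $w$ be obtained from $u_A$ by the Fourier multiplier $\phi(\xi/\Lambda)$. Then
\begin{equation}\label{eq:w}
\|w\|\le1,\qquad |\nabla^iw|\lesssim\Lambda^i,\qquad \|w-u_{T_0}\|\le\eta+o(1).
\end{equation}
Let $r$ be obtained from $k_0$ by the multiplier $1-\phi(\xi/\Lambda)$. Integration by parts gives $|\nabla^ir(z)|\lesssim\Lambda^i(\Lambda|z|)^{-n}$ for all $n\ge i$. Let $\chi$ be a smooth cutoff at scale $\rho$, equal to $0$ for $|z|\le\rho/2$ and to $1$ for $|z|\ge\rho$. Since $\Lambda\rho$ is a positive power of $\lambda$, the norm $\|\chi r\|$ decays faster than every power of $\lambda$. Now $u_A$ is a combination of the $k_a$ with $a\in A\cup\{x\}$. So if $z$ is at distance at least $\rho$ from these points,
\[
|u_A(z)-w(z)|=|\langle u_A,(\chi r)(\cdot-z)\rangle|\le\|\chi r\|=o(\alpha).
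\]
Let $D'$ be the set of $y\in D$ with $\dist(\Phi(y),A\cup\{x\})\ge2\rho$. Then $|D\setminus D'|\lesssim\lambda^{\kappa m}\rho^m\to0$. Fix an integer $M>(B+\sigma)/(1-\kappa'')$. Because $h=o(\rho)$,
\begin{equation}\label{eq:replace}
\Delta^M_{h\mathbf e_1}(u_A\circ\Phi)=\Delta^M_{h\mathbf e_1}(w\circ\Phi)+o(\alpha)\quad\text{uniformly on }D'.
\end{equation}

\emph{Step 3: the difference detects the $j$th ripple.} Fix $y\in D$. For large $j$, the function $\gamma-\gamma_j$ has the same value at all the points $y+ih\mathbf e_1$, $0\le i\le M$, since $\zeta=1$ there and $\lambda_lh\in2\pi\mathbb Z$ for $l>j$. Define
\[
G(t)=w\big(y+t\mathbf e_1,\ \gamma_{j-1}(y+t\mathbf e_1)+(\gamma-\gamma_j)(y)\big).
\]
By the mean value theorem there are points $z_i$ within $O(h)$ of $\Phi(y)$ such that
\[
w(\Phi(y+ih\mathbf e_1))=G(ih)+(-1)^i\alpha\cos(\lambda y_1)\,\partial_dw(z_i).
\]
As $\lambda_{j-1}\le\Lambda$, the chain rule and \eqref{eq:w} give $|\Delta_h^MG(0)|\lesssim(h\Lambda)^M=o(\alpha)$. Also,
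\[
|\partial_dw(z_i)-\partial_dw(\Phi(y))|\lesssim h\sum_{\mu\le4\Lambda}\mu^2\,w_\mu^*(\Phi(y)),
\]
where the $w_\mu$ are the dyadic pieces of $w$. By Lemma \ref{lem:trace}(a), the right side has $L^2(D)$ norm $\lesssim h\sum_{\mu\le4\Lambda}\mu^{2-\sigma}\lesssim h\Lambda=o(1)$. By Lemma \ref{lem:trace}(b) and \eqref{eq:w}, $\|(\partial_dw)\circ\Phi-g\|_{L^2(D)}\lesssim\eta+o(1)$. Together with \eqref{eq:replace}, these bounds give
\[
\|\Delta^M_{h\mathbf e_1}(u_A\circ\Phi)\|_{L^2(D')}\ge\alpha\Big(2^M\|g\cos(\lambda y_1)\|_{L^2(D')}-C\eta-o(1)\Big).
\]
The norm on the right tends to $\|g\|_{L^2(D)}/\sqrt2>0$, by the Riemann--Lebesgue lemma and $|D\setminus D'|\to0$. Since $u_{T_0}\circ\Phi=0$, Lemma \ref{lem:trace}(b) bounds the left side by $C\lambda^{-\sigma}\eta$. As $\alpha=c_j\lambda^{-\sigma}$ and $c_j\le1$, we conclude that $\eta\gtrsim c_j$ for large $j$.
\end{proof}

\subsection{Theorem \ref{thm:slow}(b)}\label{app:se}

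\begin{proof}
Multiplication by $e^{|z|^2/2}$ maps $\cH$ isometrically onto the Fock space of entire functions $F=\sum_\alpha F_\alpha z^\alpha/\sqrt{\alpha!}$ with real coefficients and squared norm $\sum F_\alpha^2$. It sends $k_a$ to a multiple of $e^{a\cdot z}$. Write $t_i(F)^2=\sum_{\alpha_1=i}F_\alpha^2$.

Let $c_j=2^{-j}$, and let $n_j$ be positive even integers with $n_{j+1}\ge2n_j$. The function
\[
\varrho(z)=z_1^2+\dots+z_d^2-1+\sum_{j\ge1}c_j\,z_1^{n_j}/\sqrt{n_j!}
\]
lies in the Fock space, has Hessian at least $2I$ on $\R^d$, and is negative at $0$. So $\Omega=\{\varrho<0\}$ is a strictly convex subdomain of the unit ball with analytic boundary $T_0$. Fix $x\in\Omega$, and let $F$ and $G$ be the images of $u_{T_0}$ and $u_A$. Since $\varrho(x)\ne0$, we have $F\ne0$. We compare the tails of $F$ and $G$.

First, $\varrho$ divides $F$. To see this, write $z=(z',z_d)$, $\varrho=z_d^2-\varphi(z')$ and $F=F_1(z',z_d^2)+z_dF_2(z',z_d^2)$, with $F_1,F_2$ entire. For real $z'$ near $0$ we have $\varphi(z')>0$, and $F$ vanishes at both points $(z',\pm\sqrt{\varphi(z')})$. Hence $F_1(z',\varphi(z'))$ and $F_2(z',\varphi(z'))$ vanish identically, and $F=\varrho q$ with $q$ entire.

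Fix $\tau\in\R^{d-1}$ with $q(\cdot,\tau)\not\equiv0$. Put $n=n_j$ and $w_i=n^i/i!$. Then $w_i\le w_n$ for all $i$. By Stirling's formula, $w_i\le e^{-cn}w_n$ for large $n$ when $i\le n/2$ or $i\ge2n$. Since $n_j\ge2^j$, we have $e^{-cn}=o(c_j^2)$. So for large $j$, the $j$th term dominates $\varrho(z_1,\tau)$ on the circle $|z_1|=\sqrt n$, and $|\varrho(z_1,\tau)|\ge c_j\sqrt{w_n}/2$ there. The mean of $|q(\cdot,\tau)|^2$ over circles is positive and nondecreasing in the radius. The coefficient of $z_1^i/\sqrt{i!}$ in $F(z_1,\tau)$ has modulus at most $e^{|\tau|^2/2}t_i(F)$. Parseval's identity on the circle therefore gives
\[
c_j^2w_n\lesssim\sum_it_i(F)^2w_i\le w_n\Big(e^{-cn}+\sum_{i>n/2}t_i(F)^2\Big).
\]
Thus $\sum_{i>n_j/2}t_i(F)^2\ge c(x)c_j^2$ for large $j$.

Next suppose $|A|<p$. Then $G$ is a combination of at most $p$ exponentials $e^{a\cdot z}$ with $|a|\le1$. It is annihilated by a monic polynomial in $\partial_1$ of degree $p$ whose coefficients have absolute sum at most $2^p$. The Fock norm of $\partial_1^iG(0,\cdot)$ in the remaining variables is $y_i=\sqrt{i!}\,t_i(G)$. Hence $y_{i+p}\le2^p\max_{0\le l<p}y_{i+l}$, and $y_i\le\sqrt{p!}$ for $i<p$. By induction,
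\[
t_i(G)^2\le4^{pi}\,p!/i!,
\]
a bound that does not involve $A$, $x$ or the sequence $(n_j)$.

Finally choose increasing $N_j$ with $\varepsilon_N\le c_{j+1}^2/j$ for $N>N_j$. Then choose $n_j$ so large that $\sum_{i>n_j/2}4^{pi}p!/i!\le c_j^2/j$ for $p=N_j+1$. For large $j$ and $|A|\le N_j$, the two tail bounds give $e(A,x)=\|F-G\|^2\ge c(x)c_j^2/4$. So $e_N(T_0,x)\ge c(x)j\varepsilon_N/4$ for $N_j<N\le N_{j+1}$.
\end{proof}

\subsection{Lemma \ref{lem:iso}}\label{app:iso}

\begin{proof}
Put $a=\sigma-r$ and $b=\sigma+r$, so that $a,b\in(0,\beta)$. Choose smooth embeddings $\Phi_n$, bounded in $C^\beta$, with $\epsilon_n=\|\Phi_n-\Phi\|_{C^1}\to0$. Let $K_n$ be the corresponding integral operators.

\emph{Step 1: $K_n\to K$ in norm as operators $H^{-a}\to H^b$.} Decompose the Mat\'ern function as $\sum_\lambda k^\lambda$ by a smooth dyadic partition of unity in frequency. This gives $K=\sum K^\lambda$ and $K_n=\sum K_n^\lambda$. Convolution with $k^\lambda$ has norm $O(\lambda^{-2s})$ on $L^2(\R^d)$. By Lemma \ref{lem:trace}(a) in charts, and its adjoint,
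\begin{equation}\label{eq:block}
\|K^\lambda\|_{H^{-a'}\to H^{b'}}+\|K_n^\lambda\|_{H^{-a'}\to H^{b'}}\lesssim\lambda^{a'+b'-2\sigma},\qquad 0\le a',b'<\beta .
\end{equation}
Moreover, $|\nabla k^\lambda(z)|\lesssim\lambda^{d+1-2s}(1+\lambda|z|)^{-d-2}$. So the kernel of $K^\lambda-K_n^\lambda$ is at most a constant times $\epsilon_n\lambda^{d-2s}(1+\lambda\dist(y,y'))^{-d-1}$, and its norm on $L^2(\Sigma)$ is $O(\epsilon_n\lambda^{-2\sigma})$ by Schur's test. Fix a small $t>0$. Interpolation with \eqref{eq:block} gives
\[
\|K^\lambda-K_n^\lambda\|_{H^{-a'}\to H^{b'}}\le\epsilon_n'\lambda^{a'+b'-2\sigma}
\]
for the four pairs $(a',b')=(a\pm t,b\pm t)$, where $\epsilon_n'\to0$ is independent of $\lambda$.

Let $\Pi_i$ be the dyadic spectral projections of $(1-\Delta_\Sigma)^{1/2}$. For $\lambda=2^l$, the best choice of signs gives
\[
\|\Pi_i(K^\lambda-K_n^\lambda)\Pi_j\|_{H^{-a}\to H^b}\lesssim\epsilon_n'\,2^{-t|i-l|-t|j-l|}.
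\]
Summing over $l$ and applying Schur's test in $(i,j)$ proves the claim. The same summation, applied to \eqref{eq:block}, shows that $K:H^{-a}\to H^b$ is bounded.

\emph{Step 2: $K$ is Fredholm of index zero.} Near the diagonal in a chart, $|\Phi_n(y)-\Phi_n(y')|=|L_n(y,y')(y-y')|$ for a smooth positive definite $m\times m$ matrix $L_n$ with $L_n(y,y)^2=D\Phi_n^\top D\Phi_n$. On $\R^m$ the Mat\'ern function has spectral density proportional to $(1+|\xi|^2)^{-\sigma}$. The kernel of $K_n$ is therefore
\[
c\int e^{i(y-y')\cdot\xi}\,(1+|L_n^{-1}\xi|^2)^{-\sigma}\det L_n^{-1}\,d\xi ,
\]
and it is smooth off the diagonal. Thus $K_n$ is a classical elliptic pseudodifferential operator of order $-2\sigma$, whose principal symbol is comparable to $|\xi|^{-2\sigma}$ uniformly in $n$. It is formally self-adjoint, so it has index zero, as does its parametrix $B_n:H^b\to H^{-a}$.

The $L^2$ norm, modulo compact operators, of a classical operator of order zero on a closed manifold is the maximum modulus of its principal symbol \cite{kn,seeley}. Apply this to $(1-\Delta_\Sigma)^{-a/2}B_n(1-\Delta_\Sigma)^{-b/2}$. After compact modifications, the $B_n$ are then uniformly bounded. Modulo compact operators, $B_nK$ equals $I+B_n(K-K_n)$, which is invertible for large $n$ by Step 1. Hence $K:H^{-a}\to H^b$ is Fredholm of index zero.

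\emph{Step 3: $K$ is injective.} By Step 1 with $r=0$, $\|R^*\mu\|^2=\langle K\mu,\mu\rangle\lesssim\|\mu\|_{H^{-\sigma}}^2$. So $R:\cH\to H^\sigma$ is bounded. Every smooth function on $\Sigma$ equals $f\circ\Phi$ for some $f\in C_c^\beta(\R^d)$. The traces of the mollifications of $f$ converge to it in $C^{\beta'}$ for $\sigma<\beta'<\beta$, and hence in $H^\sigma$. Thus $R$ has dense range, so $R^*$ and $K$ are injective on $H^{-\sigma}\supset H^{-a}$. An injective Fredholm operator of index zero is an isomorphism.
\end{proof}

\subsection{Lemma \ref{lem:cut}}\label{app:cut}

\begin{proof}
Here $s=\nu+3/2\in(3/2,2]$. Summing \eqref{eq:max} over the dyadic cubes $P\subset\R^3$ of side $2^{-i}$ gives
\[
\sum_P\sup_P|\nabla^nU_i|^2\lesssim4^{(n-\nu)i}a_i^2,\qquad 0\le n\le3 .
\]
Each such cube meets $O(1+4^{j-i})$ of the balls $B_Q$, $Q\in\cD_j$, since their centers lie in a plane. Hence $[U_i]_j\lesssim2^{-\nu(i-j)}a_i$ for $i>j$, and $2^{-nj}[\nabla^nU_i]_j\lesssim2^{-(n-1-\nu)(j-i)}a_i$ for $i\le j$. With $g_j=\sum_{i\le j}U_i$, and using $1-\nu\ge\nu$, we obtain
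\begin{equation}\label{eq:dev}
[u-g_j]_j+2^{-2j}[\nabla^2g_j]_j+2^{-3j}[\nabla^3g_j]_j\lesssim\tilde a_j .
\end{equation}
Put $\tilde b_j=\tilde a_j+b_j$. On a ball of radius $\rho$ we have $\rho\sup|\nabla g_j|\lesssim\sup|g_j|+\rho^2\sup|\nabla^2g_j|$. It follows that $2^{-nj}[\nabla^ng_j]_j\lesssim\tilde b_j$ for $0\le n\le3$.

Choose $\chi_j$ equal to $1$ on the squares of $\cD_j$ and supported in the union of their balls, with $0\le\chi_j\le1$ and $|\nabla^n\chi_j|\lesssim2^{nj}$. Then $w_j=\chi_jg_j$ satisfies $\|\nabla^nw_j\|_2\lesssim2^{(n-s)j}\tilde b_j$ for $n=0$ and $n=3$. Since $s\ge1$ and $3-s\ge1$, its piece at frequency $2^i$ has $\cH$ norm $O(2^{-|i-j|}\tilde b_j)$. Therefore
\begin{equation}\label{eq:orth}
|\langle u,w_j\rangle|\lesssim\tilde a_j\tilde b_j,\qquad \Big\|\sum_{j=L+1}^{2L}w_j\Big\|^2\lesssim\sum_{j=L+1}^{2L}\tilde b_j^2 .
\end{equation}

The function $u-g_j+w_j$ lies in $\cH_A$, so
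\[
t_j^2=\langle u,u-g_j\rangle=(u-g_j+w_j)(x)-\langle u,w_j\rangle .
\]
The first display of the proof gives $|u-g_j|\lesssim2^{-\nu j}$. Also $|u(z)|\le\|k_z-k_a\|\lesssim|z-a|^\nu$ for $a\in A$, whence $|w_j|\lesssim2^{-\nu j}$. With \eqref{eq:orth}, this proves the first assertion.

Under the hypothesis of the second, the squares of $\cD_j$ cover $T_0$ for $j\le2L$, so $g_j-w_j\in\cH_{T_0}$. The average of these functions over $L<j\le2L$ is within $t_L+L^{-1}\|\sum w_j\|$ of $u$. Now apply \eqref{eq:excess} and \eqref{eq:orth}.
\end{proof}

\subsection{Lemma \ref{lem:size}}\label{app:size}

We use local affine approximation in the manner of Dorronsoro \cite{dorronsoro}, together with two published results.

\begin{itemize}
\item (Mayboroda and Maz'ya \cite{mm1}, \cite[Theorem 3.1]{mm2}.) For any bounded domain $O\subset\R^3$, the Green function of $\Delta^2$ in $H_0^2(O)$ satisfies $|\nabla_zG(z,z')|\le C$ and $|\nabla_z\nabla_{z'}G(z,z')|\le C/|z-z'|$, with $C$ an absolute constant.
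\item (Jones \cite{jones}.) For a bounded planar set $Y$ and a dyadic square $Q$ of side $l(Q)$, let $\beta_Y(Q)\,l(Q)$ be the width of the narrowest strip containing $Y\cap3Q$. Then $Y$ lies on a curve of length at most $C(\operatorname{diam}Y+\sum_Q\beta_Y(Q)^2\,l(Q))$, with $C$ an absolute constant.
\end{itemize}

\begin{proof}
For $Q\in\cD_j$, let $\omega_Q=\sup_{B_Q}|u|$, and let $\delta_Q\le\omega_Q$ be the least uniform error on $B_Q$ of an affine approximation $\ell$ to $u$. By \eqref{eq:dev} and Taylor's theorem,
\begin{equation}\label{eq:delta}
4^{\nu j}\sum_{Q\in\cD_j}\delta_Q^2\lesssim\tilde a_j^2 .
\end{equation}
Since $u$ is even in $z_3$, we may take $\ell$ independent of $z_3$. Put $p=2^{-j}|\nabla\ell|$, so that $p\lesssim\omega_Q$. On $A\cap3Q$ we have $|\ell|\le\delta_Q$. Hence $p\,\beta_A(Q)\le2\delta_Q$, and
\begin{equation}\label{eq:aff}
|u(z)|\le2\delta_Q+2^jp\,|z-a|\qquad\text{for } z\in B_Q,\ a\in A\cap3Q .
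\end{equation}
In particular $\omega_Q\lesssim\delta_Q+p$. As $\beta_A(Q)\le3$, this gives
\begin{equation}\label{eq:flat}
\beta_A(Q)\,\omega_Q\lesssim\delta_Q .
\end{equation}

\emph{Part (a).} Let $n\ge1$. The square $Q$ contains $O(2^n+4^n\beta_A(Q))$ squares $Q'\in\cD_{j+n}$, and by \eqref{eq:aff} each has $\omega_{Q'}\lesssim\delta_Q+2^{-n}\omega_Q$. By \eqref{eq:flat},
\[
\sum_{Q'\subset Q}\omega_{Q'}^2\lesssim4^n\delta_Q^2+2^{-n}\omega_Q^2+\delta_Q\omega_Q\lesssim4^n\delta_Q^2+2^{-n}\omega_Q^2 .
\]
Every square of $\cD_{j+n}$ lies in one of $\cD_j$. So \eqref{eq:delta} gives $b_{j+n}^2\le C2^{-(1-2\nu)n}b_j^2+C_n\tilde a_j^2$. Fix $n$ so that the first coefficient is at most $1/2$. Since $b_j\lesssim1$ for $j<n$, iteration proves (a).

\emph{Part (b).} Now $8\pi\langle u,w\rangle=\int_{\R^3}(1-\Delta)u\,(1-\Delta)w$. Hence $\int\Delta u\,\Delta w=\int w\,d\mu$ for $w\in\cH_A$, where $\mu$ is the sum of a point mass $8\pi$ at $x$ and the measure with density $2\Delta u-u$. This density is bounded in $L^2$, so $|\mu|(B)\lesssim1$ for balls $B$ of bounded radius. We claim that for every ball $B$ of radius $\rho$,
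\begin{equation}\label{eq:lip}
\operatorname{Lip}(u;\tfrac14B)\lesssim\rho^{-1}\sup_B|u|+|\mu|(B).
\end{equation}
The proof uses only the equation for $u$, so by scaling we may take $\rho=1$. Let $O=B\setminus A$. In three dimensions, $H_0^2(O)$ consists of the functions in $H_0^2(B)$ that vanish on $A\cap B$. The function $u_1=\int_OG(\cdot,z')\,d\mu(z')\in H_0^2(O)$ has Lipschitz constant, and hence supremum, at most $C|\mu|(B)$. The difference $v=u-u_1$ vanishes on $A\cap B$ and satisfies $\int\Delta v\,\Delta w=0$ for $w\in H_0^2(O)$. Testing with $v$ times the fourth power of a cutoff gives the usual Caccioppoli inequality $\|v\|_{H^2(\frac34B)}\lesssim\|v\|_{L^2(B)}$.

Take $\zeta\in C_c^\infty(\frac34B)$ equal to $1$ on $\frac12B$, and write $\mathcal Cf=2\nabla\zeta\cdot\nabla f+f\Delta\zeta$ and $G_z=G(z,\cdot)$. For $z\in\frac14B\setminus A$,
\[
v(z)=\int\Delta(\zeta v)\,\Delta G_z-\int\Delta v\,\Delta(\zeta G_z)=-\int\nabla(\mathcal Cv)\cdot\nabla G_z-\int\Delta v\;\mathcal CG_z .
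\]
The last two integrands are supported at distance at least $1/4$ from $z$. Differentiating in $z$ and using the Green function bounds gives $|\nabla v(z)|\lesssim\|v\|_{H^2(\frac34B)}$. This proves \eqref{eq:lip}.

By \eqref{eq:lip} with $\rho=1$, $u$ has Lipschitz constant $O(1)$ on $\R^3$. For $Q\in\cD_i$ put $L_Q=\operatorname{Lip}(u;\frac14B_Q)$. The balls at each scale have bounded overlap, so \eqref{eq:lip}, \eqref{eq:flat} and \eqref{eq:delta} give
\begin{equation}\label{eq:carleson}
\sum_{i\ge0}\sum_{Q\in\cD_i}2^{-i}\beta_A(Q)^2L_Q^2\lesssim\sum_{i\ge0}\sum_{Q\in\cD_i}\big(2^i\delta_Q^2+2^{-i}|\mu|(B_Q)^2\big)\lesssim1 .
\end{equation}

Fix $j$, and choose $y_P\in A\cap3P$ for each $P\in\cD_j$. Then $2^j\omega_P\le23\operatorname{Lip}(u;B_P)\le C_0$ for an absolute constant $C_0$. For $\tau>0$, let $n(\tau)$ be the number of $P\in\cD_j$ with $2^j\omega_P>\tau$. Let $Y$ be a maximal $(500\cdot2^{-j})$-separated subset of the corresponding points $y_P$. Then $n(\tau)\lesssim|Y|$, and any curve through $Y$ has length at least $2^{-j}(|Y|-1)$.

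We apply Jones's theorem to $Y$. Squares of side greater than $1$ contribute $O(1)$. Any other square $Q$ with $\beta_Y(Q)>0$ has two points of $Y$ in $3Q$, so its side is at least $100\cdot2^{-j}$. If $y_P$ is one of these points, then $B_P\subset\frac14B_Q$, and therefore $23L_Q>\tau$. Since $\beta_Y\le\beta_A$,
\[
2^{-j}n(\tau)\lesssim1+\sum_{i\ge0}\ \sum_{Q\in\cD_i:\ 23L_Q>\tau}2^{-i}\beta_A(Q)^2 .
\]
Finally,
\[
b_j^2=2^{-j}\sum_{P\in\cD_j}(2^j\omega_P)^2=\int_0^{C_0}2\tau\,2^{-j}n(\tau)\,d\tau\lesssim1
\]
by \eqref{eq:carleson}.
\end{proof}

\end{document}
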